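\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\bf THE MATRIX--VECTOR COMPLEXITY OF NOISE LEVEL ESTIMATION IN HIGH-DIMENSIONAL LINEAR MODELS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
We study estimation of $\sigma^2$ in the Gaussian model $Y=X\beta+\sigma\xi$ when the matrix $X$ is accessible only through products with vectors. For a prescribed spectrum of $X^\top X$, in any dimension, we find the minimax risk over all adaptive randomized algorithms that use $T$ products, up to absolute constant factors in the risk and in $T$. The lower bound holds for exactly the given spectrum if no positive eigenvalue is simple, and otherwise after lowering at most $T+1$ eigenvalues. It rests on an exact identity: when a double eigenvalue is deleted from a randomly rotated problem, the expected output of any such algorithm is a polynomial of degree at most $T$ in the deleted value. The same identity shows that, spectrum by spectrum, the conjugate gradient method is optimal among randomized least squares solvers up to constant factors.
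\end{quotation}

\section{Introduction and main result}

Suppose that we observe
\begin{equation}\label{model}
Y=X\beta+\sigma\xi,
\end{equation}
where $X$ is an $n\times p$ matrix, $n\ge p$, and $\xi\sim\mathcal N(0,I_n)$. The quantity of interest is $\sigma^2$, and $\beta$ is a nuisance parameter. We assume that $\|\beta\|\le1$ and $0<\sigma\le1$. Other bounds reduce to these by rescaling $X$ and $Y$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^\top X$, put $\lambda_k=0$ for $k>p$, and call $\lambda=(\lambda_1,\dots,\lambda_n)$ the spectrum. If a singular value decomposition $X=USV^\top$ is at hand, then $\bar Y=U^\top Y$ satisfies
\begin{equation}\label{seq}
\bar Y_k=\sqrt{\lambda_k}\,\bar\beta_k+\sigma\bar\xi_k,\qquad k=1,\dots,n,
\end{equation}
with $\bar\beta=V^\top\beta$ and $\bar\xi=U^\top\xi$. The noise level can then be read off the coordinates with small $\lambda_k$.

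Golubev and Krymova \cite{GK} point out that for a large ill-conditioned matrix the passage from \eqref{model} to \eqref{seq} may be too expensive. They therefore estimate $\sigma^2$ from the residual of a regularized fit, which can often be found without the decomposition. They judge an estimator by its distance from the pseudo-estimator that sees the noise,
\[
\Delta(\widetilde\sigma^2)=\bigl|n\widetilde\sigma^2-\|\sigma\xi\|^2\bigr|.
\]
This loss distinguishes between estimators that are equally efficient to first order. Their analysis takes the fit as exactly computed. This leaves the question addressed here: how much computation does a given accuracy require?

We count matrix--vector products. A \emph{$T$-product algorithm} receives $Y$ and an independent random seed. In each of $T$ steps it either names $v\in\R^p$ and is told $Xv$, or names $u\in\R^n$ and is told $X^\top u$. Each choice, and the output, is an arbitrary Borel function of everything seen so far. All other computation is exact and free. Put
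\[
R_T(\lambda)=\inf\sup\E|\widetilde\sigma^2-\sigma^2|,\qquad
R_T^\circ(\lambda)=\inf\sup\E\Delta(\widetilde\sigma^2).
\]
The infimum is over $T$-product algorithms, which may depend on $\lambda$. The supremum is over all $X$ with spectrum $\lambda$ and all admissible $\beta,\sigma$.

Let us first see what an iterative method can do. Define
\begin{equation}\label{et}
e_t=\min\Bigl\{\max_k\lambda_kr^2(\lambda_k):\ r\text{ a polynomial},\ \deg r\le t,\ r(0)=1\Bigr\}.
\end{equation}
This is the largest squared residual that $t$ steps of the conjugate gradient method for least squares can leave on noiseless data $Y=X\beta$ with $\|\beta\|\le1$; see \cite{Gr}. These steps cost at most $2t$ products. By Lemma \ref{alt} below, there is a minimizer $r$ whose roots are all real and positive and which satisfies $r^2(\lambda_k)\le1$ for all $k$.

For $\alpha>0$ define two polynomials,
\[
f(x)=\frac{1-r(x)/r(-\alpha)}{\alpha+x},\qquad
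q(x)=\frac{\alpha+x\,r^2(x)/r^2(-\alpha)}{\alpha+x},
\]
and write $q_k=q(\lambda_k)$. The vector $\widehat\beta=f(X^\top X)X^\top Y$ is a rough approximation to the Tikhonov estimate. Consider
\begin{equation}\label{est}
\widehat\sigma^2_{\alpha,t}=\frac{\|Y-X\widehat\beta\|^2+\alpha\|\widehat\beta\|^2}{\sum_{k=1}^nq_k}
=\frac{\sum_{k=1}^nq_k\bar Y_k^2}{\sum_{k=1}^nq_k}.
\end{equation}
The second equality holds because $(1-xf)^2+\alpha xf^2=q$. This is a polynomial version of the ridge estimator of the variance \cite{LZF}, and it costs at most $2t$ products. Since $r(-\alpha)\ge1$,
\begin{equation}\label{filter}
\frac{\alpha}{\alpha+\lambda_k}\le q_k\le\min\Bigl\{1,\frac{2\alpha}{\alpha+\lambda_k}\Bigr\}
\qquad\text{whenever }\alpha\ge e_t.
\end{equation}

For such $\alpha$ the numerator of \eqref{est} has bias at most $2\alpha$, and its noise part fluctuates by about $\alpha[\sum_k(\lambda_k+\alpha)^{-2}]^{1/2}$. This leads to the definitions
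\[
\alpha_\circ=\inf\Bigl\{\alpha>0:\sum_{k=1}^n\frac1{(\lambda_k+\alpha)^2}\le1\Bigr\},\qquad
\varrho(\alpha)=\Bigl[1+\sum_{k=1}^n\frac1{\lambda_k+\alpha}\Bigr]^{-1},
\]
and to the risk $\varrho(\alpha_\circ+e_t)$. For the loss $\Delta$ the role of $\alpha_\circ$ passes to
\[
s=\max_k\min\{\lambda_k,\sqrt k\}.
\]
Only the upper bound for $\Delta$ needs a regularity condition, of the same kind as those in \cite{GK}.

\medskip\noindent
\textbf{Condition A.} \textit{$\lambda_1\ge1$ and, for some $K\ge1$,}
\[
D=\sum_{k=1}^n\Bigl(\frac{\lambda_k}{\lambda_k+s}\Bigr)^2\le\min\{Ks^2,\,n/4\}.
\]

The difficulty is to show that nothing else does better. An algorithm may use random sketches, deflation or preconditioning, and its output need not be related to any polynomial in $X$. A polynomial appears nevertheless when we look at how the output depends on a single eigenvalue.

Take a list of pairs $(\lambda_k,\bar Y_k)$, $k=1,\dots,n$, not necessarily ordered, with $\lambda_k=0$ for $k>p$. Its \emph{random rotation} is the input
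\[
X=USV^\top,\qquad Y=U\bar Y.
\]
Here $S$ is the $n\times p$ diagonal matrix with entries $\sqrt{\lambda_k}$, and $U,V$ are Haar distributed on $O(n)$ and $O(p)$, independently of each other and of $\bar Y$.

Fix numbers $x_0,\dots,x_N\ge0$ with $2N\le p$, a number $g>0$, and arbitrary pairs $(\lambda_k,\bar Y_k)$ for $k>2N$. For $j=0,\dots,N$ complete the list as follows:
\begin{itemize}
\item $\lambda_1,\dots,\lambda_{2N}$ are the numbers $x_i$, $i\ne j$, each taken twice;
\item $\bar Y_1,\dots,\bar Y_{2N}$ are independent $\mathcal N(0,g)$.
\end{itemize}
Let $\PP_j$ be the law of the random rotation of this list.

\begin{theorem}\label{poly}
For every $T$-product algorithm with output $\phi\in[0,1]$ there is a polynomial $\pi$ of degree at most $T$ such that
\[
\E_j\phi=\pi(x_j),\qquad j=0,\dots,N.
\]
\end{theorem}

The proof is in the Appendix.

\medskip\noindent
\textbf{Remark.} The identity has no error term, and it is nontrivial already for $p=2T+2$. For the Lanczos process started at $Y$ it is essentially a classical linear relation between simplex splines with one knot omitted; see \cite{Mi}. Its use below resembles the polynomial method for quantum query algorithms \cite{BB}.

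\medskip
Call a spectrum \emph{paired} if none of its positive eigenvalues is simple. From now on $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{main}
Let $T\ge1$.

{\rm(i)} For every spectrum,
\[
R_{2T}(\lambda)\le10\,\varrho(\alpha_\circ+e_T).
\]
Under Condition A, also $R^\circ_{2T}(\lambda)\le C\sqrt K\min\{n,\,s+e_T\}$.

{\rm(ii)} For every paired spectrum,
\begin{equation}\label{lower}
R_T(\lambda)\ge c\,\varrho(\alpha_\circ+e_{2T}),\qquad
R_T^\circ(\lambda)\ge c\min\{n,\,s+e_{2T}\}.
\end{equation}

{\rm(iii)} For an arbitrary spectrum, each inequality in \eqref{lower} holds with $e_{3T}$ in place of $e_{2T}$ and with some spectrum $\lambda'$ on the left. Here $\lambda'$ is either $\lambda$ itself, or is obtained from it by replacing $\lambda_1,\dots,\lambda_{T+1}$ with copies of later eigenvalues. The right-hand sides are still computed from $\lambda$.
\end{theorem}

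Theorem \ref{poly} also gives the corresponding bound for fitting the signal.

\begin{theorem}\label{cg}
Let $\lambda$ be paired. For every $T$-product algorithm with output $\widetilde\beta\in\R^p$ there are a matrix $X$ with spectrum $\lambda$ and a vector $\beta$ with $\|\beta\|\le1$ such that, on the input $Y=X\beta$,
\[
\PP\bigl\{\|X\widetilde\beta-X\beta\|^2\ge e_{2T+1}/144\bigr\}\ge1/2.
\]
For an arbitrary spectrum the same holds with $e_{3T+3}$, after at most $T+2$ eigenvalues are lowered as in Theorem \ref{main}{\rm(iii)}.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item For paired spectra the bounds of Theorem \ref{main} match up to a constant factor in the risk and a factor $4$ in the number of products. If at least half of the $\lambda_k$ are at most $\sqrt n$, then
\[
\varrho(\alpha_\circ+e_t)\asymp\min\{1,\ n^{-1/2}+e_t/n\}.
\]
Root-$n$ estimation of the single number $\sigma^2$ then costs, in order, as many products as conjugate gradients need to fit a whole noiseless signal with squared error of order $\sqrt n$. Theorem \ref{cg} applies to noisy data too, because an algorithm can add noise to its own input.

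\item For deterministic solvers, near-optimality of Krylov methods on orthogonally invariant classes is classical \cite{Ch,Ne}. The proofs build the matrix in response to the queries. That is not possible here, since $X$ is fixed before the noise and the seed are drawn.

The lower bounds for randomized algorithms that we know are of two kinds. Some use a particular ensemble, such as deformed Wigner or Wishart matrices \cite{SAR,BHSW}. Others simulate $T$ adaptive products by about $T^2$ block Krylov products, which requires dimension above $T^2$ \cite{Che}. The closest result to Theorem \ref{cg} is that of Derezi\'nski, Epperly and Meyer \cite{DEM}, who prove optimality of conjugate gradients in the worst case over matrices with a given condition number. We know of no earlier matching bound for randomized algorithms with general prescribed eigenvalues and dimension. In the statistical problem one cannot simply inflate the multiplicities, because this changes $\alpha_\circ$, $\varrho$ and $s$.

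\item The terms $\varrho(\alpha_\circ)$ and $s$, which remain as $T\to\infty$, come from standard arguments; compare \cite{HM,IS}. The idea of reading the noise level from a few steps of a Krylov process is also known \cite{HPS}. The contribution here is the sharp dependence on $T$.

\item The lower bounds hold even for algorithms that know the spectrum. For the upper bound on $R_{2T}$ it is enough to know the number $\alpha=\alpha_\circ+e_T$, at the price of a factor $\log n$ in the number of products. One uses ordinary conjugate gradients and Girard's randomized trace \cite{Gi}; see Section \ref{free}.

\item We do not know whether (ii) holds for a spectrum with simple eigenvalues without altering it. Nor do we determine $R_T^\circ$ when Condition A fails.
\end{enumerate}

\section{Noise level estimation in inverse problems}

We now evaluate the bounds for two families of spectra. Two estimates of $e_t$ are needed.

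Suppose that at most $j$ distinct eigenvalues exceed $B$. With $x=B\sin^2\vartheta$, the function $\sin((2j+1)\vartheta)/((2j+1)\sin\vartheta)$ is a polynomial of degree $j$ in $x$. Multiplying it by $1-x/a$ for each distinct eigenvalue $a>B$ gives
\begin{equation}\label{eup}
e_{2j}\le B/(2j+1)^2.
\end{equation}

In the other direction, let $N=2t+1$ and $\eta=1/(16N)$. If the spectrum contains points $x_j\in[bj^2,(1+\eta)bj^2]$, $j=1,\dots,N$, then
\begin{equation}\label{elow}
e_t\ge b/4.
\end{equation}
To see this we interpolate at these points; square nodes are used in the same way in \cite{Sp}. We have
\[
\prod_{i\ne j}\Bigl|1-\frac{j^2}{i^2}\Bigr|^{-1}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2\exp\Bigl(-\frac{j^2}{2N}\Bigr).
\]
Also $|1-x_j/x_i|\ge|1-j^2/i^2|(1-y_i)$, where $y_i=\eta j^2/|i^2-j^2|\le1/16$ and $\sum_{i\ne j}y_i\le4\eta j^2$. Since $(1-y_i)^{-1}\le\exp(2y_i)$, the Lagrange basis polynomials satisfy $|\ell_j(0)|=\prod_{i\ne j}|1-x_j/x_i|^{-1}\le2$. For the minimizer in \eqref{et} it follows that
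\[
1=r^2(0)\le\sum_j\frac{2e_t}{bj^2}\le\frac{4e_t}b.
\]

\medskip\noindent
\textit{Smoothing operators.} Let $p=n$ be even and large, and let
\[
\lambda_k=n\bigl\lceil(k/2)^{1/d}\bigr\rceil^{-2m},\qquad d\in\mathbb N,\quad m>d/4.
\]
The eigenvalue $nl^{-2m}$ has multiplicity of order $l^{d-1}$, as for a convolution of order $m$ on the $d$-dimensional sphere. The case $d=1$ is the periodic analogue of the Sobolev regression treated in \cite{GK}. The spectrum is paired, $s\asymp n^{d/(4m+d)}$, and Condition A holds. Here the constants may depend on $m$ and $d$.

By \eqref{eup}, $e_t\lesssim nt^{-2m-2}$. For the converse choose an integer $M=M(m)$ such that $(1+1/(MN))^{2m}\le1+1/(16N)$ for all $N\ge1$, and put $b=n(MN)^{-2m}N^{-2}$. If $b\ge\lambda_n$, the spectrum contains the points required in \eqref{elow}. If $b<\lambda_n$, then $b\le s$, because $\lambda_n\le\sqrt n$. In both cases $s+e_t\asymp s+nt^{-2m-2}$. Theorem \ref{main} now gives, for all $T\ge1$,
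\[
R_T\asymp n^{-1/2}+T^{-2m-2},\qquad
R_T^\circ\asymp n^{d/(4m+d)}+nT^{-2m-2}.
\]
Thus the numbers of products that are necessary and sufficient for the root-$n$ rate and for the best second-order accuracy are, respectively, of order
\[
n^{1/(4m+4)}\qquad\text{and}\qquad n^{2m/((m+1)(4m+d))}.
\]

For $d=1$ and $m=2$, the smoothness of cubic splines, these are $n^{1/12}$ and $n^{4/27}$. By comparison, a spectral cut-off at the level $s$ uses about $n^{2/9}$ eigenvectors. For $d=2$ and $m=4$ the eigenvalues decay at the same rate and both statistical rates are unchanged, but the costs fall to $n^{1/20}$ and $n^{4/45}$. So the rate of decay of the spectrum does not determine the cost.

\medskip\noindent
\textit{Few small eigenvalues.} Let $p=n$ be even, and let the spectrum consist of the numbers $j^2/n$, $j=1,\dots,n/2$, each taken twice. This is the behaviour of the lower edge for a square random design. For $1\le\alpha\lesssim n$,
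\[
\sum_k(\lambda_k+\alpha)^{-1}\asymp\sqrt{n/\alpha},\qquad
\sum_k(\lambda_k+\alpha)^{-2}\asymp\sqrt{n/\alpha^3}.
\]
Hence $\alpha_\circ\asymp n^{1/3}$. Apply \eqref{eup} with $B=n/4$ and, when $N\le n/2$, apply \eqref{elow} with $b=\lfloor n/(2N)\rfloor^2/n$. This gives $\alpha_\circ+e_t\asymp n^{1/3}+n/t^2$, and therefore
\[
R_T\asymp n^{-1/3}+T^{-1}.
\]

\section{Appendix}

\subsection{Auxiliary results}

\begin{lemma}\label{alt}
Let $\mathcal S\subset(0,\infty)$ be finite and let $w$ be positive and nondecreasing on $\mathcal S$. Let $\epsilon$ be the minimum of $\max_{\mathcal S}w|r|$ over polynomials with $\deg r\le t$ and $r(0)=1$. There is a minimizer of the form $r(x)=\prod_i(1-x/z_i)$ with all $z_i\ge\min\mathcal S$ and with $|r|\le1$ on $\mathcal S$. If $\epsilon>0$, there are points $x_1,\dots,x_{t+1}\in\mathcal S$ such that
\[
w(x_j)r(x_j)=(-1)^{j-1}\epsilon,\qquad x_1<z_1<x_2<\dots<z_t<x_{t+1}.
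\]
\end{lemma}

\noindent\textsc{Proof.} If $|\mathcal S|\le t$, take the points of $\mathcal S$ as the roots. Otherwise $\epsilon>0$. The functions $x,\dots,x^t$ form a Chebyshev system on $(0,\infty)$. By the alternation theorem \cite{Cy}, $wr$ therefore takes the values $\pm\epsilon$ alternately at $t+1$ points of $\mathcal S$. This locates all the roots. Consequently $0<r\le1$ on $[0,x_1]$. For $x\in\mathcal S$ with $x>x_1$ we have $|r(x)|\le\epsilon/w(x_1)=r(x_1)\le1$. $\blacksquare$

\medskip
For nodes $0<x_1<\dots<x_N$ with Lagrange basis polynomials $\ell_j$, put
\begin{equation}\label{Lh}
L=\sum_{j=1}^N|\ell_j(0)|,\qquad h=\sum_{j=1}^N\frac1{x_j},\qquad\delta=\frac1{Lh}.
\end{equation}
Since $L\ge1$, we always have $\delta\le x_1$.

\begin{lemma}\label{nodes}
If $T\ge1$ and $e_{2T-1}>0$, there are positive eigenvalues $x_1<\dots<x_{T+1}$ for which $\delta\ge e_{2T-1}/9$.
\end{lemma}

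\noindent\textsc{Proof.} For each positive eigenvalue $a$, apply Lemma \ref{alt} with $w=1$ and $t=T$ to the set of eigenvalues in $[a,\infty)$. Denote the minimum by $\epsilon_a$ and the minimizer by $r_a$. Put $H_a=\sum_i1/z_i$ and $\delta_*=\max_aa\epsilon_a^2$. There are more than $T$ distinct positive eigenvalues, so $\delta_*>0$.

Let $a$ attain this maximum, and take the alternation points as the nodes. The sign of $\ell_j(0)$ is $(-1)^{j-1}$, so $1=\sum_j\ell_j(0)r_a(x_j)=L\epsilon_a$. Moreover, $\epsilon_a=r_a(x_1)\le\exp(-H_ax_1)$. By interlacing,
\[
h\le\frac1{x_1}+H_a\le\frac{1+\log(1/\epsilon_a)}{x_1}\le\frac1{a\epsilon_a}.
\]
Thus $\delta\ge\delta_*$.

It remains to show that $e_{2T-1}\le9\delta_*$. This is clear if $\lambda_1<4\delta_*$. Otherwise let $a$ now be the smallest eigenvalue with $a\ge4\delta_*$, so that $\epsilon_a\le1/2$. On $[0,a]$ we have $\max\{0,1-H_ax\}\le r_a(x)\le1$. Taking $x=a$ gives $H_a\ge1/(2a)$. The polynomial
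\[
\widetilde r(x)=r_a(x)\,\frac{1-r_a(x)}{H_ax}
\]
has degree at most $2T-1$, and $\widetilde r(0)=1$. At an eigenvalue $x<a$ it lies in $[0,1]$, so $x\widetilde r^2(x)\le x<4\delta_*$. At an eigenvalue $x\ge a$ we have $|\widetilde r(x)|\le3a\epsilon_a/x$, so $x\widetilde r^2(x)\le9a\epsilon_a^2\le9\delta_*$. $\blacksquare$

\medskip
The next lemma passes from fixed queries to adaptive ones. For finite decision trees this step is immediate. Here some care is needed, because adaptive queries may lead to configurations that have probability zero under fixed ones.

\begin{lemma}\label{adapt}
Let $\mu$ be a finite signed Borel measure on the space $\R^{n\times p}\times\R^n$ of inputs $(X,Y)$. Suppose that its image under the map
\begin{equation}\label{fixed}
(X,Y)\mapsto(Y,X^\top Z,XW)
\end{equation}
is zero for all $Z\in\R^{n\times a}$ and $W\in\R^{p\times b}$ with $a+b\le T$. Then $\int\phi\,d\mu=0$ for every $T$-product algorithm with output $\phi\in[0,1]$.
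\end{lemma}

\noindent\textsc{Proof.} By conditioning on the seed we may assume that the algorithm is deterministic.

Let $p_\tau$ be the density of $\mu*\mathcal N(0,\tau I)$, $\tau>0$. It is integrable over every affine subspace. Let $F$ be the kernel of a map \eqref{fixed}, and let $\Pi$ be the orthogonal projection onto $F^\perp$. The Gaussian density factorizes along $F$ and $F^\perp$. Hence, for \emph{every} $v\in F^\perp$,
\begin{equation}\label{fibre}
\int_{v+F}p_\tau=\int\varphi_\tau(v-\Pi\omega)\,\mu(d\omega)=0,
\end{equation}
where $\varphi_\tau$ is the Gaussian density on $F^\perp$. The last integral vanishes because $\Pi\omega$ is a linear function of the image of $\omega$ under \eqref{fixed}.

A history of length $t$ consists of $Y$ and the first $t$ answers. It determines the first $t$ queries. The inputs that produce it therefore form a translate $\Gamma$ of the kernel of a map \eqref{fixed}. We claim that $\int_\Gamma\phi\,p_\tau=0$.

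For $t=T$ the output is constant on $\Gamma$, and the claim is \eqref{fibre}. For $t<T$ the next query is the same throughout $\Gamma$. Its answer partitions $\Gamma$ into parallel affine subspaces, one for each continuation of the history. The claim follows by Fubini's theorem and backward induction. Integrating over $Y$, we obtain
\begin{equation}\label{smooth}
\int\phi\,p_\tau=0
\end{equation}
for every deterministic $T$-product algorithm.

To let $\tau\to0$ we need continuity. Pad vectors of $\R^p$ with zeros, so that the histories of each length form a Euclidean space. Encode a query as a vector together with a flag $\p1$ that selects $X$ or $X^\top$.

Fix $\eta>0$. By the theorems of Lusin and Tietze, each of the $T$ query rules and the output rule agrees with a continuous map outside a set of histories whose preimage has $|\mu|$-measure at most $\eta$. The new output rule can be taken $[0,1]$-valued. These continuous maps define a $T$-product algorithm $\phi'$, which selects $X$ or $X^\top$ according to whether the flag is positive.

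Outside a set of inputs of $|\mu|$-measure at most $(T+1)\eta$, the two algorithms run identically. At such an input all flags equal $\pm1$, so $\phi'$ is continuous there. By dominated convergence,
\[
\limsup_{\tau\to0}\Bigl|\int\phi'p_\tau-\int\phi\,d\mu\Bigr|\le(T+1)\eta.
\]
Apply \eqref{smooth} to $\phi'$ and let $\eta\to0$. $\blacksquare$

\subsection{Proof of Theorem \ref{poly}}

Let $\gamma_0,\dots,\gamma_N$ be real numbers such that $\sum_j\gamma_j\pi(x_j)=0$ for all polynomials $\pi$ of degree at most $T$. By linear algebra it suffices to show that $\sum_j\gamma_j\E_j\phi=0$ for every such vector. We do so by checking the hypothesis of Lemma \ref{adapt} for $\mu=\sum_j\gamma_j\PP_j$.

Let $a+b\le T$. First take $Z\in\R^{n\times a}$ and $W\in\R^{p\times b}$ to be standard Gaussian matrices, independent of each other and of the input. Form
\[
M_1=[\,Y,\ Z,\ XW\,],\qquad M_2=[\,W,\ X^\top Z\,],\qquad G_l=M_l^\top M_l,\quad l=1,2.
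\]
The rows $z_k$ of $U^\top Z$ and $w_k$ of $V^\top W$ are independent standard Gaussian vectors, independent of $\bar Y$. For $k\le p$ the $k$th rows of $U^\top M_1$ and $V^\top M_2$ are
\begin{equation}\label{rows}
(\bar Y_k,\ z_k,\ \varsigma w_k)\quad\text{and}\quad(w_k,\ \varsigma z_k),\qquad\varsigma=\sqrt{\lambda_k}.
\end{equation}
For $k>p$ there is only the row $(\bar Y_k,z_k,0)$ of $U^\top M_1$. Thus $(G_1,G_2)$ is a sum of independent terms, one for each $k$.

Fix real symmetric matrices $\Theta_1,\Theta_2$. An index $k\le2N$ contributes to $\tr\Theta_1G_1+\tr\Theta_2G_2$ a quadratic form $\zeta^\top B(\varsigma)\zeta$ in the standard Gaussian vector $\zeta=(\bar Y_k/\sqrt g,\,z_k,\,w_k)$, where $B(\varsigma)$ is real and symmetric. Number the coordinates of $\zeta$ from $0$ to $a+b$. We make two observations.
\begin{itemize}
\item By \eqref{rows}, the entry $B_{uv}(\varsigma)$ is a polynomial in $\varsigma$ of degree at most $\mathbf 1\{u\ne0\}+\mathbf 1\{v\ne0\}$. Hence $\det(I-2\mathrm iB(\varsigma))$ has degree at most $2(a+b)$.
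\item Changing the signs of both $\varsigma$ and $w_k$ preserves the first row in \eqref{rows} and negates the second. So $B(-\varsigma)$ is orthogonally similar to $B(\varsigma)$, and the determinant is even in $\varsigma$.
\end{itemize}
It follows that
\[
\det\bigl(I-2\mathrm iB(\varsigma)\bigr)=\chi(\varsigma^2),\qquad\deg\chi\le T.
\]
The polynomial $\chi$ does not vanish on $[0,\infty)$, because $B$ is real symmetric.

The characteristic function of one such quadratic form is $\chi(\lambda_k)^{-1/2}$. The two indices with eigenvalue $x_i$ therefore contribute exactly $1/\chi(x_i)$. Consequently
\[
\E_j\exp\bigl\{\mathrm i(\tr\Theta_1G_1+\tr\Theta_2G_2)\bigr\}
=\frac{\Psi}{\prod_{i=0}^N\chi(x_i)}\;\chi(x_j),
\]
where $\Psi$ comes from the indices $k>2N$ and does not depend on $j$. Multiplying by $\gamma_j$ and summing gives zero. By uniqueness of Fourier transforms, the same combination of the laws of $(G_1,G_2)$ is the zero measure.

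Under each $\PP_j$ the law of $(M_1,M_2)$ is invariant under $(M_1,M_2)\mapsto(O_1M_1,O_2M_2)$ for $O_1\in O(n)$, $O_2\in O(p)$. So the expectation of a bounded continuous function of $(M_1,M_2)$ equals that of its average over this group. The average is a function of $(G_1,G_2)$ alone, since matrices of the same size with equal Gram matrices differ by an orthogonal factor. Therefore
\[
\sum_j\gamma_j\E_j\bigl[f_1(Y,X^\top Z,XW)f_2(Z,W)\bigr]=0
\]
for all bounded continuous $f_1,f_2$.

For deterministic $Z$ and $W$, the expression $\sum_j\gamma_j\E_jf_1(Y,X^\top Z,XW)$ is a bounded continuous function of $(Z,W)$. Taking it as $f_2$ shows that it vanishes almost everywhere, and hence everywhere. This is the hypothesis of Lemma \ref{adapt}. $\blacksquare$

\subsection{Proof of Theorem \ref{main}}

We first deduce from Theorem \ref{poly} that an algorithm is insensitive to the energy of $Y$ at small eigenvalues. The measures $\PP_1,\dots,\PP_N$ occur only in the proof of the next lemma. This is what allows the spectrum to stay fixed.

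\begin{lemma}\label{lip}
In the setting of Theorem \ref{poly} let $N=T+1$ and $0<x_1<\dots<x_N$. If $k>2N$ and $\lambda_k<x_1$, then $\E_0\phi$ is a Lipschitz function of $\bar Y_k^2$ with constant $L/(2g)$.
\end{lemma}

\noindent\textsc{Proof.} The law of a random rotation depends on $\bar Y$ only through the sums $\sum_{i:\lambda_i=x}\bar Y_i^2$, one for each distinct eigenvalue $x$.

The measure $\PP_0$ does not involve $x_0$, so we are free to choose $x_0=\lambda_k$. Write $u=\bar Y_k^2$. For $j\ge1$, the index $k$ and the two indices assigned to $x_0$ share an eigenvalue and carry the total energy $u+g\chi_2^2$. The variable $g\chi^2_2$ is exponential with mean $2g$. Hence
\[
\E_j\phi=\frac1{2g}\int_u^\infty F_j(v)\exp\Bigl(-\frac{v-u}{2g}\Bigr)dv,\qquad j\ge1,
\]
for a Borel function $F_j$ with values in $[0,1]$ that does not depend on $u$. This expression is absolutely continuous in $u$, with derivative $(\E_j\phi-F_j(u))/(2g)$ almost everywhere. So it is Lipschitz with constant $1/(2g)$.

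By Theorem \ref{poly} and Lagrange interpolation, for every $u\ge0$,
\[
\E_0\phi=\sum_{j=1}^N\ell_j(x_0)\,\E_j\phi.
\]
Finally, $|\ell_j(x_0)|\le|\ell_j(0)|$ because $0\le x_0<x_1$. $\blacksquare$

\medskip\noindent
\textit{Step 1. Upper bounds.} Use the estimator \eqref{est} with $t=T$ and $\alpha\ge e_T$. By \eqref{seq},
\begin{equation}\label{dec}
\sum_kq_k\bar Y_k^2=\sum_kq_k\lambda_k\bar\beta_k^2+2\sigma\sum_kq_k\sqrt{\lambda_k}\,\bar\beta_k\bar\xi_k+\sigma^2\sum_kq_k\bar\xi_k^2.
\end{equation}
By \eqref{filter}, the first sum lies in $[0,2\alpha]$, and the second term has mean absolute value at most $2(2\alpha\max_kq_k)^{1/2}$.

If also $\alpha\ge\alpha_\circ$, then $\max_kq_k\le(\sum_kq_k^2)^{1/2}\le2\alpha$. Therefore
\begin{equation}\label{nine}
\E\Bigl|\sum_kq_k\bar Y_k^2-\sigma^2\sum_kq_k\Bigr|\le(2+4+2\sqrt2)\alpha\le9\alpha.
\end{equation}
The risk is thus at most $9/\sum_k(\lambda_k+\alpha)^{-1}$, while the zero estimator has risk at most $1$. The smaller of the two bounds is at most $10\varrho(\alpha)$. Letting $\alpha$ decrease to $\alpha_\circ+e_T$ proves the first claim of (i).

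Under Condition A take $\alpha=s+e_T\ge1$ and put $\bar q=n^{-1}\sum_kq_k$. By \eqref{filter},
\[
\sum_k(q_k-\bar q)^2\le\sum_k(1-q_k)^2\le D,\qquad\bar q\ge1-\sqrt{D/n}\ge1/2.
\]
Subtract $\bar q\|\sigma\xi\|^2$ from \eqref{dec} and divide by $\bar q$. This gives
\[
\E\Delta(\widehat\sigma^2_{\alpha,T})\le2\bigl(2\alpha+2\sqrt{2\alpha}+\sqrt{2D}\bigr)\le C\sqrt K\,\alpha.
\]
The zero estimator has $\E\Delta\le n$. This completes (i).

\medskip\noindent
\textit{Step 2. Lower bounds when $X$ is fully known.} We show that, for every spectrum and every $T$,
\begin{equation}\label{stat}
R_T(\lambda)\ge\varrho(\alpha_\circ)/60,\qquad R_T^\circ(\lambda)\ge s/30.
\end{equation}

Put $\kappa=\varrho(\alpha_\circ)/10$. Compare the hypothesis $\sigma^2=1$, $\beta=0$ with the alternative that $\sigma^2=1-\kappa$ and the $\bar\beta_k$ are independent $\mathcal N(0,\kappa/(\lambda_k+\alpha_\circ))$. Under the alternative $\E\|\beta\|^2\le0.1$, and the $\bar Y_k$ are independent $\mathcal N(0,1-v_k)$ with $v_k=\kappa\alpha_\circ/(\lambda_k+\alpha_\circ)\le0.1$.

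If $\alpha_\circ>0$, then
\[
\alpha_\circ=\alpha_\circ\sum_k(\lambda_k+\alpha_\circ)^{-2}\le\sum_k(\lambda_k+\alpha_\circ)^{-1}.
\]
So $\kappa\alpha_\circ\le0.1$ in all cases. The Kullback--Leibler divergence of the alternative from the hypothesis is at most $\frac12\sum_kv_k^2\le1/200$, and the total variation distance is at most $0.05$. Under one of the two, any estimator errs by at least $\kappa/2$ with probability at least $0.475$. The event $\|\beta\|>1$ has probability at most $0.1$. The first inequality in \eqref{stat} follows.

For the second we use the standard construction from signal detection \cite{IS}. Let $s>0$ be attained at the index $k$, and let $\sigma=1$. Compare $\beta=0$ with the prior
\[
\sqrt{\lambda_j}\,\bar\beta_j=\pm\sqrt{s/(2k)}\quad(j\le k),\qquad\bar\beta_j=0\quad(j>k),
\]
with independent fair signs. Then $\|\beta\|\le1$. The chi-square divergence is $\cosh^k(s/(2k))-1\le\exp(1/8)-1$, so the total variation distance is at most $0.19$.

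The quantity $\|Y\|^2-\|\xi\|^2$ is zero when $\beta=0$. Under the prior it is at least $s/2$ with probability $1/2$. Consider the event $\{\|Y\|^2-n\widetilde\sigma^2\ge s/4\}$. Its two probabilities differ by at most $0.19$, so the two probabilities of $\{\Delta\ge s/4\}$ add up to at least $0.31$. This proves \eqref{stat}.

\medskip\noindent
\textit{Step 3. The cost of having only $T$ products.} Suppose that $0<x_1<\dots<x_{T+1}$ are eigenvalues of multiplicity at least two, and define $L,h,\delta$ by \eqref{Lh}. We show that
\begin{equation}\label{comp}
R_T(\lambda)\ge c\,\varrho(\delta),\qquad R_T^\circ(\lambda)\ge c\min\{n,\delta\}.
\end{equation}

Call an index $k$ \emph{low} if $\lambda_k<\delta$, and \emph{high} otherwise. Let $\nu$ be the number of high indices. Mark two indices for each node; marked indices are high because $\delta\le x_1$. Put
\[
\kappa=10^{-3}\varrho(\delta),\qquad g=1+\frac1{100h},\qquad\sigma_0^2=1,\qquad\sigma_1^2=1-\kappa.
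\]
Since $1/\max\{\lambda_k,\delta\}\le2/(\lambda_k+\delta)$,
\begin{equation}\label{budget}
\kappa\Bigl(\frac{n-\nu}\delta+\sum_{k\ \rm high}\frac1{\lambda_k}\Bigr)\le0.002.
\end{equation}

Under hypothesis $i\in\{0,1\}$ let $\sigma=\sigma_i$, $X=USV^\top$ and $\beta=V\bar\beta$, with independent Haar matrices $U,V$. The $\bar\beta_k$ are centered Gaussian, independent of each other and of $U,V$. They vanish for low $k$, and otherwise
\[
\lambda_k\E\bar\beta_k^2=
\begin{cases}g-\sigma_i^2,&k\text{ marked},\\1-\sigma_i^2,&k\text{ high and unmarked}.\end{cases}
\]
By \eqref{budget}, $\E\|\beta\|^2\le2h(g-1)+0.002=0.022$. So $\|\beta\|\le1$ except with probability $0.022$.

Under both hypotheses the input is the random rotation of a list with independent coordinates $\bar Y_k$. The marked coordinates are $\mathcal N(0,g)$, and the other high coordinates are $\mathcal N(0,1)$. Only the low coordinates $\bar Y_k=\sigma_i\bar\xi_k$ depend on the hypothesis.

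Let $\phi\in\{0,1\}$ be any test computed from the output of a $T$-product algorithm and from the variables $\bar\xi_k$ with $k$ low. Condition on these variables and on the unmarked high coordinates of $\bar Y$. Change the low coordinates one at a time, applying Lemma \ref{lip} with the marked indices listed first. After averaging, the expectations of $\phi$ under the two hypotheses differ by at most
\begin{equation}\label{tv}
\frac L{2g}\,\kappa\,\E\sum_{k\ \rm low}\bar\xi_k^2\le\frac{50\kappa(n-\nu)}\delta\le0.1.
\end{equation}

Take first $\phi=\mathbf 1\{\widetilde\sigma^2\le1-\kappa/2\}$. By \eqref{tv}, under one of the hypotheses $|\widetilde\sigma^2-\sigma^2|\ge\kappa/2$ with probability at least $0.45$. Removing the event $\|\beta\|>1$ gives $R_T(\lambda)\ge\kappa/5$. This is the first inequality in \eqref{comp}.

For the second, note that $n\varrho(\delta)\ge n/(1+n/\delta)\ge\frac12\min\{n,\delta\}$. If $n\kappa<40\sqrt\nu$, then
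\[
s\ge\min\{\lambda_\nu,\sqrt\nu\}\ge\min\{\delta,n\kappa/40\}\ge c\min\{n,\delta\},
\]
and \eqref{stat} suffices.

Suppose then that $n\kappa\ge40\sqrt\nu$; in particular $n\ge40000$. Put
\[
\Omega=\nu+\sum_{k\ \rm low}\bar\xi_k^2,\qquad\phi=\mathbf 1\{n\widetilde\sigma^2\le(1-\kappa/2)\Omega\}.
\]
By \eqref{tv}, under one of the hypotheses $|n\widetilde\sigma^2-\sigma^2\Omega|\ge\kappa\Omega/2$ with probability at least $0.45$. By Chebyshev's inequality,
\[
\PP\{\Omega<n/2\}\le\frac8n\le0.001,\qquad
\PP\Bigl\{\bigl|\|\xi\|^2-\Omega\bigr|>\frac{n\kappa}8\Bigr\}\le\frac{128\nu}{(n\kappa)^2}\le0.08.
\]
So with probability at least $0.45-0.001-0.08-0.022>1/3$ we have both $\|\beta\|\le1$ and $\Delta\ge n\kappa/8$. This proves \eqref{comp}.

\medskip\noindent
\textit{Step 4. Conclusion.} The function $\varrho$ is increasing, and $\varrho(a\alpha)\le a\varrho(\alpha)$ for $a\ge1$. In particular,
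\[
\varrho(\alpha_\circ+e_t)\le2\max\{\varrho(\alpha_\circ),\varrho(e_t)\}.
\]
It therefore suffices to bound each risk from below by the statistical and the computational term separately. The statistical terms are given by \eqref{stat}.

Let the spectrum be paired and $e_{2T}>0$. Lemma \ref{nodes} supplies nodes with $\delta\ge e_{2T}/9$, and \eqref{comp} proves (ii).

For (iii) let $e_{3T}>0$, and denote by $\widetilde e_t$ the quantity \eqref{et} for the list $\lambda_{T+2},\dots,\lambda_n$. The polynomial $\prod_{k\le T+1}(1-x/\lambda_k)$ vanishes at the omitted eigenvalues and lies in $[0,1]$ at the others. Multiplying by it shows that $e_{3T}\le\widetilde e_{2T-1}$. So Lemma \ref{nodes} finds nodes in the shorter list with $\delta\ge e_{3T}/9$.

Let $\lambda'$ be obtained by replacing $\lambda_1,\dots,\lambda_{T+1}$ with these nodes. Each node now has multiplicity at least two, so \eqref{comp} applies to $\lambda'$. The sum $\sum_k(\lambda_k+\delta)^{-1}$ has at most doubled, so $\varrho(\delta)$ has decreased by at most a factor $2$. For each risk, use this $\lambda'$ if the computational term is the larger one, and use $\lambda$ otherwise. $\blacksquare$

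\subsection{Proof of Theorem \ref{cg}}

We may assume that $e_{2T+1}>0$. Lemma \ref{nodes}, applied with $T+1$, gives $N=T+2$ nodes with $\delta\ge e_{2T+1}/9$. In Theorem \ref{poly} take $x_0=0$ and $g=1/(8h)$. For $k>2N$ take the remaining eigenvalues of $\lambda$, with $\bar Y_k=0$. One extra product computes
\[
\phi=\mathbf 1\{\|Y-X\widetilde\beta\|^2<\delta/16\}.
\]

Under $\PP_j$ with $j\ge1$, the squared distance from $Y$ to the range of $X$ is $g\chi_2^2$. Hence
\[
0\le\E_j\phi\le\PP\{g\chi^2_2<\delta/16\}\le\frac{\delta}{32g}=\frac1{4L}.
\]
By Theorem \ref{poly},
\[
\E_0\phi=\sum_{j=1}^N\ell_j(0)\,\E_j\phi\le\frac14.
\]

Under $\PP_0$ the matrix $X$ has spectrum $\lambda$, and $Y=X\beta$ with $\E\|\beta\|^2=2gh=1/4$. So with probability at least $1/2$ we have both $\|\beta\|\le1$ and $\phi=0$. Conditioning on $(X,\beta)$ yields a fixed pair with the required property. For an arbitrary spectrum, omit the $T+2$ largest eigenvalues before choosing the nodes, and proceed as in Step 4. $\blacksquare$

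\subsection{Proof of Remark 4}\label{free}

Let $\alpha>0$ and $\alpha\ge\alpha_\circ+e_T$. Put $Q=\alpha(XX^\top+\alpha I)^{-1}$, draw an independent $z\sim\mathcal N(0,I_n)$, and set
\[
\check\sigma^2=\min\{1,\ Y^\top QY/z^\top Qz\}.
\]
Then
\[
|\check\sigma^2-\sigma^2|\le\frac{2|Y^\top QY-\sigma^2z^\top Qz|}{\tr Q}+\mathbf 1\{z^\top Qz<\tfrac12\tr Q\}.
\]
The eigenvalues of $Q$ satisfy \eqref{filter}, so \eqref{nine} applies both to $Y$ and to $z$. Together with Markov's inequality and the bound $|\check\sigma^2-\sigma^2|\le1$, this gives $\E|\check\sigma^2-\sigma^2|\le C\varrho(\alpha)$.

Let $r$ be the minimizer in \eqref{et} for $t=T$. The polynomial $1-xr^2(x)/\alpha$ has degree at most $2T+1$, lies in $[0,1]$ on the spectrum, and is at least $2$ at $x=-\alpha$. Use its $l$th power, normalized at $-\alpha$, in the minimizing property of conjugate gradients for the system $(XX^\top+\alpha I)u=y$. It shows that after $(2T+1)l$ steps the iterate $u$ gives $y^\top Qy\approx\alpha y^\top u$ with relative error at most $4^{-l}$.

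Choose the least $l$ with $4^l\ge2n$, and run the method for $y=Y$ and for $y=z$. This computes $\check\sigma^2$ to within $1/n$ using $O(T\log(2n))$ products. That error is negligible, since $\varrho(\alpha)\ge1/(1+\sqrt n)$ by the Cauchy--Schwarz inequality. $\blacksquare$

\end{document}
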